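# Finite Differences without Smoothness: Query Lower Bounds for Bandit Online Learning with Unknown Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandit convex optimization (BCO) with deterministic finite-difference feedback. The delayed bandit gradient descent (DBGD) algorithm of Li, Chen, and Giannakis tolerates unknown delays because it queries the same $K+1$ offsets in every slot. For smooth losses its regret is $O(\sqrt{K(T+D)})$, where $K$ is the dimension, $T$ the horizon, and $D$ the total delay. We show that without smoothness, no finite number of offsets gives sublinear regret in any dimension $K\ge2$. Every deterministic learner that uses $M$ offsets per slot, planned in advance up to scale, has regret at least $M^{-5/(K-1)}T/480$, even with exact and immediate feedback. A refinement of DBGD attains $O(\sqrt{T+D}+M^{-2/(K-1)}T)$ for fixed $K$. Average regret $\epsilon$ therefore takes $(1/\epsilon)^{\Theta(K)}$ queries per slot. The exponent $(K-1)/2$ of the upper bound is optimal in the plane, and it is optimal up to an additive $\sqrt K$ when the feedback carries small errors. The main step is geometric: on any $M$ points of $\mathbb R^K$, two convex 1-Lipschitz functions agree although all their subgradients are $\Omega(M^{-5/(K-1)})$ apart.

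## 1 Introduction

In BCO, a learner repeatedly selects a point and observes a few values of an unknown convex loss. In distributed systems these values may come back late and out of order, with no record of the slot that produced them. Randomized gradient estimators are then hard to use, because each value has to be paired with the random direction behind it.

Li, Chen, and Giannakis [12] avoid this difficulty with a deterministic estimator. DBGD queries the offsets $0,\delta e_1,\dots,\delta e_K$ around every iterate, so feedback can be converted to a gradient without knowing its age. The price is a uniform smoothness assumption, which delayed gradient descent does not need when gradients are observed [7, 14]. Hinge losses, absolute errors, and maxima of linear costs are excluded.

One may hope to remove the assumption with a richer pattern of offsets. The pattern could mix many scales, change with time, and be followed by arbitrary nonlinear processing. This paper shows how far such patterns can go. For bounded delays they do recover the $\sqrt T$ rate of [12], but the number of queries per slot rises from $K+1$ to $T^{\Theta(K)}$.

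### 1.1 Related works

The relevant literature falls into three groups.

**Multi-point BCO.** The deterministic $(K+1)$-point method for smooth losses is due to Agarwal, Dekel, and Xiao [1]. It was carried over to unknown delays in [12], and to strongly convex smooth losses in [20]. Randomized two-point methods need no smoothness [1, 5, 18]. With time-stamped feedback they have regret $O(\sqrt{KT}+\sqrt D)$ [16]. The lower bounds in [5, 11] are of square-root order and do not explain the role of smoothness.

**Deterministic use of function values.** One convex function can be minimized with polynomially many sequential evaluations [13]. Kerger [9] proved a nearly matching $\Omega(K^2/\log K)$ bound, using maxima of linear functions whose slopes range over sets of large volume. Sequential queries to one loss are unavailable in our setting. In the plane, four exact *directional derivatives* determine a subgradient [10]. Our results show that finitely many preselected *values* cannot.

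Deterministic integration of convex functions has error of order $M^{-2/K}$ [8] and suffers from the curse of dimensionality [6]. Those lower bounds concern one prescribed functional. They do not apply to a learner, for which a subgradient at any nearby point suffices.

**Convex geometry.** Our proof borrows three tools: equal-volume power diagrams [2], Zajíček's slicing of a convex function by one slope coordinate [21], and the averaging of slices used for fiber polytopes [4]. The new step combines them into a bound that depends only on the number of points, however these are spaced.

### 1.2 Contributions

**c1)** We prove a linear regret lower bound for all preplanned query patterns with exact feedback (Theorem 2). With c2), it shows that the logarithm of the query complexity is $\Theta(K\log(1/\epsilon))$, with absolute constants.

**c2)** We refine DBGD for nonsmooth losses and unknown delays (Theorem 1). For fixed $K$ it uses $O(\epsilon^{-(K-1)/2})$ queries, which is optimal up to a logarithmic factor for $K=2$.

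**c3)** We show that $\Omega(\epsilon^{-K/2+\sqrt K})$ queries are necessary if feedback errors of any fixed fraction of $\epsilon$, relative to the query radius, must be tolerated (Theorem 3). This identifies the leading term $K/2$ of the exponent.

For exact feedback and $K\ge3$, the exponent is determined only between $(K-1)/5$ and $(K-1)/2$.

**Notational conventions.** $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the unit ball of $\mathbb R^K$, and $\Pi_S$ is projection onto $S$. Volume is written $\operatorname{vol}$, and $e_k$ is the $k$th coordinate vector.

## 2 Problem statements

### 2.1 Delayed BCO

In slot $t=1,\dots,T$, the learner plays $x_t$ and queries the loss $f_t$ at several points. The list of values arrives at the end of slot $t+d_t\le T$, without the index $t$. With $D=\sum_t d_t$ denoting the total delay, the goal is to control

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal B}\sum_{t=1}^T f_t(x).$$

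**Assumption 1.** The feasible set is $\mathcal B$, and every $f_t:\mathbb R^K\to\mathbb R$ is convex and 1-Lipschitz.

This is the BCO setting of [12] on the unit ball, with smoothness removed.

### 2.2 Preplanned queries

**Stencils.** A *stencil* is a finite set $Q\subset\mathcal B$ of offsets. A *preplanned learner with $M\ge2$ queries* fixes stencils $Q_1,\dots,Q_T$, each of at most $M$ points, before the game. In slot $t$ it selects $x_t\in\mathcal B$ and a scale $\delta_t>0$ by any deterministic rule based on the feedback received. It then queries

$$f_t(x_t+\delta_tq),\qquad q\in Q_t .$$

This class contains DBGD, central and higher-order differences, cyclic coordinate queries, and deterministic perturbation sequences such as those of [3]. No limit is placed on computation. The lower bounds hold even if the learner is given time stamps and may query outside $\mathcal B$.

**Inexact feedback.** At *noise level* $\zeta$, the adversary may alter each value of slot $t$ by at most $\zeta\delta_t$. Feedback is exact unless stated otherwise.

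**What goes wrong without smoothness?** Let $f_t(x)=\max\{-x(1),-x(2)\}$ for every $t$. This function vanishes at $0$ and at every $\delta e_k$. DBGD therefore never leaves its initial point $0$, and its regret is $T/\sqrt2$.

Other stencils defeat this example. A general lower bound must also cover stencils that cluster near lines or curves and contain arbitrarily many scales. It thus cannot rely on any separation between the points.

## 3 Refined DBGD for Nonsmooth BCO

We keep one stencil for all slots, so that no time stamps are needed. Two estimators will be used.

**Face estimator.** Let $a=K^{-1/2}$ and let $N\ge1$ be an integer. Split $[-a,a]$ into $N$ equal intervals. Let $Z_k$ contain the $N^{K-1}$ vectors whose $k$th coordinate is zero and whose other coordinates are midpoints of these intervals. The stencil consists of $0$ and all $z\pm ae_k$ with $z\in Z_k$, $1\le k\le K$. Set $g=\Pi_{\mathcal B}[\hat g]$, where

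$$\hat g(k)=\frac{1}{2a\delta N^{K-1}}\sum_{z\in Z_k}\Big[f\big(x+\delta(z+ae_k)\big)-f\big(x+\delta(z-ae_k)\big)\Big].\tag{1}$$

This is the midpoint rule on the faces of a cube. For $N=1$ it reduces to central differences.

**Net estimator.** For $\rho\in(0,1]$, take a $\rho$-net $Q$ of $\mathcal B$ that contains $0$ and has at most $(3/\rho)^K$ points. Select any $g\in\mathcal B$ with

$$f(x+\delta q)\ge f(x)+\delta g^\top q\qquad\text{for all }q\in Q.\tag{2}$$

Every subgradient at $x$ satisfies (2), so such a $g$ exists.

> **Algorithm 1: Refined DBGD**
>
> 1. Initialize $x=0$.
> 2. In each slot, play $x$ and query $x+\delta q$ for all $q\in Q$.
> 3. For each list received in that slot, form $g$ by (1) or (2), and set $x\leftarrow\Pi_{(1-\delta)\mathcal B}[x-\eta g]$.

The bias of the face estimator is quadratic in the mesh size.

**Lemma 1.** Let $f$ be convex and 1-Lipschitz, and let $\bar f(x)$ be its average over $x+\delta[-a,a]^K$. At noise level $\zeta$, the face estimator satisfies
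$$\|g-\nabla\bar f(x)\|\le \frac{K^{3/2}}{4N^2}+K\zeta .$$

*Proof.* See Sec. A.1.

**Theorem 1.** Let Assumption 1 hold, $T\ge2$, $\delta=1/T$, and $\eta=(T+2D)^{-1/2}$.

(i) With the face estimator, Algorithm 1 uses $1+2KN^{K-1}$ queries. At noise level $\zeta$,
$$\mathrm{Reg}_T\le\sqrt{T+2D}+\Big(\frac{K^{3/2}}{2N^2}+2K\zeta\Big)T+2 .$$

(ii) With the net estimator and exact feedback, $\mathrm{Reg}_T\le\sqrt{T+2D}+4\rho T+3$.

*Proof.* See Sec. A.2.

A term of order $\sqrt{T+D}$ is needed in the worst case even with gradient feedback [11]. The next section shows that a linear term is needed as well.

## 4 A Common Framework for the Lower Bounds

### 4.1 From hidden frames to regret

A *$j$-frame* is a list of unit vectors $u_0,\dots,u_j$ with $u_a^\top u_b=-1/j$ for $a\ne b$. They sum to zero and span a $j$-dimensional subspace. A 1-frame is a pair $(n,-n)$.

A set $Q$ is said to *$(\epsilon,\zeta)$-hide* the frame if there are convex 1-Lipschitz functions $F_0,\dots,F_j$ on $\mathbb R^K$ and one map $v:Q\to\mathbb R$ such that, for every $a$,

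$$|F_a(q)-v(q)|\le\zeta\quad(q\in Q),\qquad F_a(x+su_a)\ge F_a(x)+\epsilon s\quad(x\in\mathbb R^K,\ s\ge0).\tag{3}$$

A single list of values is then compatible with descent along each of the directions $-u_a$.

**Lemma 2.** Suppose that some random $j$-frame is $(\epsilon,\zeta)$-hidden with probability at least $1/2$ by each stencil of at most $M$ points. Then, at noise level $\zeta$ and for any delays, every preplanned learner with $M$ queries has $\mathrm{Reg}_T\ge\epsilon T/4$ on some fixed loss sequence satisfying Assumption 1.

*Proof.* See Sec. B.1.

### 4.2 Lower bound with exact feedback

Adding points if nec, let $Q=\{q_1,\dots,q_M\}$. Given proposed values $v_1,\dots,v_M$, the admissible slopes at $q_i$ form the cell

$$V_i=\{g\in\mathcal B:\ v_l\ge v_i+g^\top(q_l-q_i)\text{ for all }l\}.$$

The first step makes all cells large. This equips each point with a norm adapted to the stencil, before any frame is drawn.

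**Lemma 3.** There are values $v_i$, vectors $g_i$, and origin-symmetric convex bodies $W_i\subseteq\mathcal B$ such that $g_i+W_i\subseteq V_i$ and the unit ball of the norm
$$\|x\|_i:=\max_{w\in W_i}w^\top x$$
has volume at most $2^KM\operatorname{vol}(\mathcal B)$.

*Proof.* See Sec. B.2.

Write $\operatorname{dist}_i(x,\mathbb Ry)=\min_s\|x-sy\|_i$. The cells of Lemma 3 lie at different heights $g^\top n$, whereas (3) requires every cell to reach both sides of $n^\perp$. Averaging over all horizontal slices brings the cells to height zero while keeping part of their width. The remaining width is used to tilt the slopes.

**Lemma 4.** If a unit vector $n$ and a number $\tau>0$ satisfy
$$\|n\|_i\,\operatorname{dist}_i\big(n,\mathbb R(q_l-q_i)\big)\ge\tau\qquad\text{for all }i\ne l,\tag{4}$$
then $Q$ $(\tau/5,0)$-hides $(n,-n)$.

*Proof.* See Sec. B.3.

Since the norms do not depend on $n$, their volume bound controls the probability of (4).

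**Lemma 5.** For $K\ge3$, a uniformly random unit vector satisfies (4) with $\tau=M^{-5/(K-1)}/24$ with probability at least $1/2$.

*Proof.* See Sec. B.4.

In the plane, direct interpolation gives more.

**Lemma 6.** For $K=2$ and a uniformly random unit vector $n$, the set $Q$ $(\epsilon,0)$-hides $(n,-n)$ with probability at least $1/2$, where $\epsilon=1/(4M^2(2+\ln M))$.

*Proof.* See Sec. B.5.

These lemmas yield the main result.

**Theorem 2.** Let $K,M\ge2$ and $T\ge1$. For every preplanned learner with $M$ queries and exact feedback, and for any delays, there are losses satisfying Assumption 1 with
$$\mathrm{Reg}_T\ge\frac{T}{480\,M^{5/(K-1)}} .$$
For $K=2$, the right side can be replaced by $T/\big(16M^2(2+\ln M)\big)$.

*Proof.* For $K\ge3$, Lemmas 3–5 give the hypothesis of Lemma 2 with $\epsilon=M^{-5/(K-1)}/120$ and $\zeta=0$. For $K=2$, use Lemma 6. The planar bound implies the general one because $16(2+\ln M)\le480M^3$. ∎

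Let $M^*(K,\epsilon)$ be the least $M$ with which preplanned learners can guarantee regret $\epsilon T+o(T)$ when $D=o(T^2)$.

**Corollary 1.** For $K\ge2$ and $0<\epsilon\le10^{-3}$,
$$(480\epsilon)^{-(K-1)/5}\le M^*(K,\epsilon)\le\min\Big\{(12/\epsilon)^K,\ 1+2K\big\lceil K^{3/4}\epsilon^{-1/2}\big\rceil^{K-1}\Big\}.$$
In particular, $\log M^*(K,\epsilon)=\Theta(K\log(1/\epsilon))$.

*Proof.* Combine Theorem 2 with Theorem 1, taking $\rho=\epsilon/4$ or $N=\lceil K^{3/4}\epsilon^{-1/2}\rceil$. ∎

For fixed $K$ and bounded delays, the same theorems show that $O(\sqrt T)$ regret requires $\Omega(T^{(K-1)/10})$ queries per slot, and that $O(T^{(K-1)/4})$ suffice. In the plane the answer is $T^{1/4}$ up to a factor $O(\sqrt{\log T})$, whereas three queries suffice for smooth losses.

The construction also has a consequence outside online learning.

**Corollary 2.** For any $M\ge2$ points in $\mathbb R^K$, $K\ge2$, there are two convex 1-Lipschitz functions that agree on these points, while every subgradient of one is at distance at least $M^{-5/(K-1)}/60$ from every subgradient of the other. The subgradients may be taken anywhere in $\mathbb R^K$.

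*Proof.* Lemmas 3–6 do not use $Q\subset\mathcal B$. By (3), all subgradients of $F_0$ have $g^\top n\ge\epsilon$, and all those of $F_1$ have $g^\top n\le-\epsilon$. ∎

**Remark 1.** The proof of Lemma 2 also covers learners that draw their offsets at random from a fixed finite set $Q$. The adversary is then adaptive: it sees $x_t$ and $\delta_t$, but not the draw. Theorem 2 holds in expectation with $M=|Q|$. For the random sign perturbations of [19], $|Q|\le2^K+1$, so the expected regret is $\Omega(T)$ with a constant independent of $K$.

### 4.3 Lower bound with inexact feedback

A 1-frame is exposed by a single pair of stencil points that happens to align with it. A larger frame is harder to expose, because many points must align at once. This leads to a better exponent. Define

$$\alpha_K=\max_{1\le j<K}\frac{j(K-j)}{j+1}.$$

Choosing $j+1=\lceil\sqrt{K+1}\rceil$ gives $\alpha_K\ge K+1-2\sqrt{K+1}\ge K-2\sqrt K$.

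**Lemma 7.** Fix $K\ge2$ and $\theta\in(0,1]$, and let $j$ attain $\alpha_K$. There is $c=c(K,\theta)>0$ with the following property. If $0<\epsilon\le cM^{-2/\alpha_K}$, each stencil of at most $M$ points $(\epsilon,\theta\epsilon)$-hides a uniformly rotated $j$-frame with probability at least $1/2$.

*Proof.* See Sec. C.

**Theorem 3.** Fix $K\ge2$ and $\theta\in(0,1]$. There is $c'=c'(K,\theta)>0$ such that any preplanned learner that guarantees $\mathrm{Reg}_T<\epsilon T$ under Assumption 1, at noise level $\theta\epsilon$, uses
$$M\ge c'\epsilon^{-\alpha_K/2}$$
queries.

*Proof.* If $4\epsilon\le c(K,\theta/4)M^{-2/\alpha_K}$, then Lemma 7 with parameters $4\epsilon$ and $\theta/4$, followed by Lemma 2, forces regret $\epsilon T$. ∎

For $\theta<1/(4K)$ and $\sqrt{T+D}=o(\epsilon T)$, Theorem 1(i) meets this requirement with $O(\epsilon^{-(K-1)/2})$ queries. The optimal exponent therefore lies between $K/2-\sqrt K$ and $(K-1)/2$.

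## 5 Conclusions

Fixed finite differences make time stamps unnecessary, but their efficiency depends on smoothness. For Lipschitz convex losses, average regret $\epsilon$ costs $(1/\epsilon)^{\Theta(K)}$ preplanned queries per slot, whatever scales or processing are used. The midpoint rule on the faces of a cube has the optimal exponent in the plane, and the optimal leading term under inexact feedback.

Whether $(K-1)/2$ is the exact exponent for $K\ge3$ remains open. The lower bounds do not cover learners that reshape the stencil in response to feedback.

---

# Supplementary Document

## A Proofs for Refined DBGD

### A.1 Proof of Lemma 1

Consider a convex function on an interval of length $h$. Its mean exceeds its midpoint value by a number between $0$ and $h/8$ times the increase of its slope over the interval. To see the upper bound, use the largest slope to the right of the midpoint and the smallest slope to the left.

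For a convex 1-Lipschitz function, the total increase of slope is at most $2$. On an interval of length $\ell$, the mean minus the $N$-point midpoint average therefore lies in $[0,\ell/(4N^2)]$.

Apply this with $\ell=2a\delta$ to the $K-1$ coordinates of a face, one at a time. This is valid because averaging preserves convexity and the Lipschitz constant. The face mean minus the grid average lies in $[0,(K-1)\ell/(4N^2)]$.

The partial derivative $\partial_k\bar f(x)$ is the difference of two opposite face means, divided by $\ell$. Hence
$$|\hat g(k)-\partial_k\bar f(x)|\le\frac{K-1}{4N^2}+\frac{2\zeta\delta}{\ell}\le\frac K{4N^2}+\sqrt K\zeta .$$
Take the Euclidean norm. Projection onto $\mathcal B$ cannot increase the error, since $\nabla\bar f(x)\in\mathcal B$. ∎

### A.2 Proof of Theorem 1

We use the virtual-slot argument of [7, 12]. Let $x^*$ be the best fixed action and $y=(1-\delta)x^*$. Let $\tilde x_m$ be the iterate before the $m$th update. Suppose that the estimate $g_t$ of slot $t$ is used in update $m(t)$. Expanding $\|\tilde x_{m+1}-y\|^2$, using $\|g_t\|\le1$, and telescoping gives
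$$\sum_tg_t^\top(\tilde x_{m(t)}-y)\le\frac1{2\eta}+\frac{\eta T}2 .$$

Let $L_{t-1}$ be the number of lists received before slot $t$. Then $\|x_t-\tilde x_{m(t)}\|\le\eta(m(t)-1-L_{t-1})$. Since $m(\cdot)$ is a permutation,
$$\sum_t\big(m(t)-1-L_{t-1}\big)=\sum_t\big(t-1-L_{t-1}\big)=\sum_t\#\{s:s<t\le s+d_s\}=D .$$
It follows that
$$\sum_tg_t^\top(x_t-y)\le\frac1{2\eta}+\frac\eta2(T+2D)=\sqrt{T+2D}.\tag{5}$$

(i) The function $\bar f_t$ is convex and satisfies $f_t\le\bar f_t\le f_t+\delta$. Therefore
$$f_t(x_t)-f_t(x^*)\le\bar f_t(x_t)-\bar f_t(y)+2\delta\le g_t^\top(x_t-y)+2\|g_t-\nabla\bar f_t(x_t)\|+2\delta .$$
Sum over $t$, and apply Lemma 1 and (5).

(ii) For any unit vector $w$, apply (2) at a nearest net point to get
$$f_t(x_t+\delta w)-f_t(x_t)\ge\delta(g_t^\top w-2\rho).$$
If $\|y-x_t\|\ge\delta$, convexity along the ray from $x_t$ to $y$ yields $f_t(x_t)-f_t(y)\le g_t^\top(x_t-y)+4\rho$. Otherwise, the Lipschitz property gives the same inequality with $2\delta$ in place of $4\rho$. Adding $f_t(y)-f_t(x^*)\le\delta$ and using (5) completes the proof. ∎

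## B Proofs for the Reduction and for Exact Feedback

### B.1 Proof of Lemma 2

By averaging, some frame is hidden by at least $T/2$ of the stencils $Q_t$. Fix this frame and call the corresponding slots *active*. For an active slot, let $F_{t,a}$ and $v_t$ be as in (3).

We generate a single transcript. Put $\hat x_t=x_t/\|x_t\|$, with $\hat x_t=0$ if $x_t=0$. In an active slot, report
$$\tfrac12\big[\delta_tv_t(q)+\hat x_t^\top(x_t+\delta_tq)\big],\qquad q\in Q_t .$$
In the other slots, report zeros. These reports determine all $x_t$ and $\delta_t$.

For each $a$, define a loss sequence that is zero in inactive slots, and in active slots equals
$$f_{t,a}(x)=\frac12\Big[\delta_tF_{t,a}\Big(\frac{x-x_t}{\delta_t}\Big)+\hat x_t^\top x\Big].$$
Each sequence satisfies Assumption 1 and is consistent with the transcript at noise level $\zeta$. By the Lipschitz property and (3),
$$\delta_tF_{t,a}(0)-\delta_tF_{t,a}\Big(\frac{-u_a-x_t}{\delta_t}\Big)\ge\epsilon-\|x_t\| .$$
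Also $\hat x_t^\top(x_t+u_a)=\|x_t\|+\hat x_t^\top u_a$. Hence, in an active slot,
$$f_{t,a}(x_t)-f_{t,a}(-u_a)\ge\tfrac12\big(\epsilon+\hat x_t^\top u_a\big).$$

Sum over active slots and average over $a$. Since $\sum_au_a=0$, one of the sequences has regret at least $\epsilon T/4$. ∎

### B.2 Proof of Lemma 3

We first recall the construction of equal-volume cells [2]. For $g$ uniform in $\mathcal B$, let
$$\Psi(v)=\mathbb E\max_l\,(g^\top q_l-v_l)+\frac1M\sum_lv_l .$$
Adding a constant to every $v_l$ leaves $\Psi$ unchanged. Since $\mathbb Eg=0$, we have $\Psi(v)\ge\frac1M\sum_lv_l-\min_lv_l$. Thus $\Psi$ attains its minimum.

The points are distinct, so ties in the maximum have probability zero, and $\partial\Psi/\partial v_i=1/M-\mathbb P(g\in V_i)$. At a minimizer, every cell has volume $\operatorname{vol}(\mathcal B)/M$.

Next, by Fubini's theorem,
$$\int\operatorname{vol}\big(V_i\cap(2g-V_i)\big)\,dg=2^{-K}\operatorname{vol}(V_i)^2 .$$
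The integrand vanishes outside $V_i$, because $V_i$ is convex. Hence, for some $g_i\in V_i$, the symmetric body $W_i=(V_i-g_i)\cap(g_i-V_i)$ has volume at least $2^{-K}\operatorname{vol}(\mathcal B)/M$. It lies in $\mathcal B$, since $g_i\pm w\in\mathcal B$ for every $w\in W_i$.

The unit ball of $\|\cdot\|_i$ is the polar body $W_i^\circ$. The Blaschke–Santaló inequality [17] states that $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\le\operatorname{vol}(\mathcal B)^2$ for every origin-symmetric convex body $W$. This gives the claimed bound. ∎

### B.3 Proof of Lemma 4

**Averaging the slices.** Let $\psi(g)=\max_l(g^\top q_l-v_l)$. For $t\in[-1,1]$, define
$$\phi_t(x)=\max_{g\in\mathcal B,\ g^\top n=t}\big[(g-tn)^\top x-\psi(g)\big],\qquad\phi(x)=\frac12\int_{-1}^1\phi_t(x)\,dt .$$
For fixed $x$, the integrand is bounded and concave in $t$, so the integral exists. Each slope $g-tn$ lies in $\mathcal B\cap n^\perp$. Thus $\phi$ is convex, 1-Lipschitz, and constant along $n$.

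We have $g^\top q_i-\psi(g)\le v_i$, with equality for $g\in V_i$. So every $g\in V_i$ with $g^\top n=t$ attains the maximum at $x=q_i$, and
$$g-tn\in\partial\phi_t(q_i).\tag{6}$$

Fix $i$. Let $h=\|n\|_i\in(0,1]$, and choose $w_i\in W_i$ with $w_i^\top n=h$. For $s\in[-1,1]$ and $w\in W_i\cap n^\perp$, the vector
$$g_i+sw_i+(1-|s|)w$$
belongs to $V_i$ and has height $t=g_i^\top n+sh$.

Integrate (6) over these heights. The part of the integral defining $\phi$ over the remaining heights is a convex function; fix one of its subgradients at $q_i$. Since $\frac12\int_{-1}^1(1-|s|)h\,ds=h/2$, we obtain a vector $\gamma_i$, independent of $w$, with
$$\gamma_i+\tfrac h2w\in\partial\phi(q_i)\qquad\text{for all }w\in W_i\cap n^\perp .$$
Taking $w=0$ shows that $\|\gamma_i\|\le1$ and $\gamma_i^\top n=0$.

Let $\Delta=q_l-q_i$, where $l\ne i$. By the minimax theorem,
$$\max_{w\in W_i\cap n^\perp}w^\top\Delta=\min_s\max_{w\in W_i}w^\top(\Delta-sn)=\operatorname{dist}_i(\Delta,\mathbb Rn).$$
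Consequently,
$$\phi(q_l)-\phi(q_i)-\gamma_i^\top\Delta\ge\tfrac h2\operatorname{dist}_i(\Delta,\mathbb Rn).\tag{7}$$

**Exchanging the two directions.** Let $x,y$ be unit vectors in any norm, and suppose that $y$ is at distance $\sigma$ from $sx$. Then $|1-|s||\le\sigma$, so $x$ is within $2\sigma$ of $y$ or $-y$. Apply this with $x=n/h$ and $y=\Delta/\|\Delta\|_i$. Together with (4), it gives
$$\operatorname{dist}_i(\Delta,\mathbb Rn)\ge\frac{\|\Delta\|_i}{2h}\operatorname{dist}_i(n,\mathbb R\Delta)\ge\frac{\tau\|\Delta\|_i}{2h^2}.\tag{8}$$

**Tilting the slopes.** Set $b_i=\tau w_i/(4h)$, so that $b_i^\top n=\tau/4$. Condition (4) implies $\tau\le h^2\le h$, and hence $\|b_i\|\le1/4$. By (7) and (8),
$$\phi(q_l)-\phi(q_i)-\gamma_i^\top\Delta\ge\frac\tau{4h}\|\Delta\|_i\ge|b_i^\top\Delta| .\tag{9}$$

Define
$$F^\pm(x)=\frac45\max_i\big[\phi(q_i)+(\gamma_i\pm b_i)^\top(x-q_i)\big].$$
Both functions are convex and 1-Lipschitz. By (9), both equal $\frac45\phi(q_l)$ at every $q_l$. All slopes of $F^\pm$ have inner product $\pm\tau/5$ with $n$. Therefore (3) holds with $F_0=F^+$ and $F_1=F^-$. ∎

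### B.4 Proof of Lemma 5

Draw $u$ uniformly from $\mathcal B$ and set $n=u/\|u\|$. The left side of (4) is homogeneous of degree two in $n$, so it suffices to establish (4) for $u$.

Let $\lambda=M^{-2/K}/4$. By Lemma 3,
$$\mathbb P\big(\|u\|_i<\lambda\text{ for some }i\big)\le M\cdot2^KM\lambda^K=2^{-K}\le\tfrac18 .\tag{10}$$

Fix $i\ne l$, let $\Delta=q_l-q_i$, and consider
$$S=\{x:\ \|x\|_i\ge\lambda,\ \ \|x\|_i\operatorname{dist}_i(x,\mathbb R\Delta)<\tau\}.$$
Let $P$ be the orthogonal projection onto $\Delta^\perp$. The quantity $r=\operatorname{dist}_i(x,\mathbb R\Delta)$ is a norm of $Px$, with unit ball $PW_i^\circ$. Write $A$ for the $(K-1)$-dimensional volume of that ball. Write $\ell=2\|\Delta\|/\|\Delta\|_i$ for the length of the central chord of $W_i^\circ$ parallel to $\Delta$.

Over a point of norm $r<1$, the chord of $W_i^\circ$ has length at least $(1-r)\ell$, by convexity. This gives the following case of the Rogers–Shephard inequality [15]:
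$$\operatorname{vol}(W_i^\circ)\ge\ell A\int_0^1(1-r)(K-1)r^{K-2}\,dr=\frac{\ell A}K .\tag{11}$$

On $S$ we have $r<\tau/\lambda$ and $\|x\|_i<\tau/r$. The fiber of $S$ over a point of norm $r$ thus has length at most $\ell\tau/r$. Using (11) and $K\ge3$,
$$\operatorname{vol}(S)\le\ell A\int_0^{\tau/\lambda}\frac\tau r(K-1)r^{K-2}\,dr=\frac{K-1}{K-2}\,\ell A\,\tau^{K-1}\lambda^{2-K}\le2K\operatorname{vol}(W_i^\circ)\,\tau^{K-1}\lambda^{2-K}.$$

There are fewer than $M^2$ ordered pairs, and $\lambda^{2-K}\le4^{K-2}M^2$. By Lemma 3, the probability that $u$ lies in one of these sets is at most
$$M^2\cdot2K\cdot2^KM\cdot4^{K-2}M^2\,\tau^{K-1}=KM^5(8\tau)^{K-1}=\frac K{3^{K-1}}\le\frac13 .$$
With (10), the total failure probability is less than $1/2$. ∎

### B.5 Proof of Lemma 6

Use orthonormal coordinates $(z,y)$ with $y=n^\top x$. Almost surely the points have distinct $z$-coordinates. The slope $s=\Delta y/\Delta z$ of each pair has the standard Cauchy distribution. Hence
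$$\mathbb P(|s|>2M^2)\le\frac1{\pi M^2},\qquad\mathbb E\big[|s|\,\mathbf 1\{2M<|s|\le2M^2\}\big]\le\frac2\pi\ln M .$$

There are at most $M^2/2$ pairs. By the union bound and Markov's inequality, the following both hold with probability at least $1-\frac1{2\pi}-\frac1\pi>\frac12$:

- No absolute slope exceeds $2M^2$.
- The absolute slopes that exceed $2M$ sum to at most $M^2\ln M$.

On this event, sort the points by $z$. The absolute slopes of consecutive pairs sum to at most $\Lambda=M^2(2+\ln M)$.

Let $\psi(z)$ interpolate the $y$-coordinates piecewise linearly, with constant extension on both sides. The upward jumps of $\psi'$ sum to at most $\Lambda$, and so do the downward jumps. Therefore $\psi=\psi_1-\psi_2$, where $\psi_1,\psi_2$ are convex and $\Lambda$-Lipschitz. The functions
$$F_0=\frac{\psi_2(z)+y/2}{2\Lambda},\qquad F_1=\frac{\psi_1(z)-y/2}{2\Lambda}$$
are convex and 1-Lipschitz, and they agree on $Q$. They satisfy (3) with $\epsilon=1/(4\Lambda)$. ∎

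## C Proof of Lemma 7

Let $E$ be the span of the frame, and write $x=z+y$ with $z\in E^\perp$ and $y\in E$. Set $\lambda=\theta/(2(j+1)\sqrt j)$. All constants below depend only on $K$ and $\theta$.

**Clusters are nearly flat.** Call a subset of $Q$ a *cluster* if its $z$-components have diameter at most $r$. Let $r=c_1M^{-1/\alpha_K}$, with $c_1\le1$ sufficiently small. We claim that, with probability at least $1/2$, the $y$-components of each cluster lie within $\lambda$ of some affine hyperplane of $E$.

Suppose that a cluster violates this condition. Select points $p_0,\dots,p_j$ from it successively, so that each $y$-component is at distance more than $\lambda$ from the affine hull of the earlier ones. Let $A=A_z+A_y$ be the matrix with columns $p_k-p_0$, $1\le k\le j$.

The singular values of $A_y$ have product at least $\lambda^j$, and each is at most $2\sqrt j$. The smallest is therefore bounded below by a positive constant. The operator norm of $A_z$ is at most $\sqrt j\,r$. Thus $A$ has rank $j$, and every unit vector in its range is within $O(r)$ of $E$.

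For a fixed tuple of points, this range is a fixed subspace. The Grassmannian of $j$-dimensional subspaces is a compact homogeneous manifold of dimension $j(K-j)$. A uniform $E$ is therefore this close to the fixed subspace with probability $O(r^{j(K-j)})$. There are at most $M^{j+1}$ tuples, and $M^{j+1}r^{j(K-j)}=c_1^{j(K-j)}$. The claim follows, and we work on its event from now on.

**Local affine functions.** Take a smooth nonnegative partition of unity $\{\chi_k\}$ on $E^\perp$, with supports of diameter at most $r$, such that
$$\sum_k\|\nabla\chi_k\|=O(1/r),\qquad\sum_k\|\nabla^2\chi_k\|=O(1/r^2).$$
Rescaling a fixed lattice-periodic partition provides one.

The stencil points with $z\in\operatorname{supp}\chi_k$ form a cluster. Choose a unit vector $\nu_k\in E$ and a number $|\beta_k|\le2$ such that $|\nu_k^\top y-\beta_k|\le\lambda$ on this cluster. Since $\sum_a(\nu_k^\top u_a)^2=(j+1)/j$, some index $a_k$ satisfies $|\nu_k^\top u_{a_k}|\ge j^{-1/2}$. Define
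$$\ell_k(y)=-j\,u_{a_k}^\top y,\qquad\ell_{a,k}(y)=\ell_k(y)+\mathbf 1\{a=a_k\}\,(j+1)\frac{\nu_k^\top y-\beta_k}{\nu_k^\top u_{a_k}} .$$

The coefficients of these affine functions are bounded. The derivative of $\ell_{a,k}$ along $u_a$ equals $1$: it is $-j(-1/j)$ for $a\ne a_k$, and $-j+(j+1)$ for $a=a_k$. On the $k$th cluster,
$$|\ell_{a,k}-\ell_k|\le(j+1)\sqrt j\,\lambda=\theta/2 .\tag{12}$$

**Gluing.** On $\mathcal B$, let
$$G_a(x)=\frac14\|z\|^2+\frac\epsilon2\|y\|^2+2\epsilon\sum_k\chi_k(z)\,\ell_{a,k}(y).$$
Its derivative along $u_a$ is $\epsilon\,y^\top u_a+2\epsilon\ge\epsilon$. Its gradient has norm at most $\frac12+O(\epsilon/r)$. Its Hessian in the coordinates $(z,y)$ has the form
$$\begin{pmatrix}\frac12I+O(\epsilon/r^2)&O(\epsilon/r)\\ O(\epsilon/r)&\epsilon I\end{pmatrix}.$$
The Schur complement of the lower block is $\frac12I+O(\epsilon/r^2)$. So if $\epsilon\le c_2r^2$ for a sufficiently small $c_2$, then $G_a$ is convex and 1-Lipschitz on $\mathcal B$.

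Let $F_a$ be the maximum of the tangent planes of $G_a$ at the points of $Q$. It is convex and 1-Lipschitz on $\mathbb R^K$, and it equals $G_a$ on $Q$. Each of its slopes has inner product at least $\epsilon$ with $u_a$.

Finally, define $v$ on $Q$ by the formula for $G_a$ with $\ell_k$ in place of $\ell_{a,k}$. This map does not depend on $a$, and (12) gives $|F_a-v|\le\theta\epsilon$ on $Q$. Hence (3) holds whenever $\epsilon\le c_2c_1^2M^{-2/\alpha_K}$. ∎
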